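# Exact asymptotics of the Le Cam distance between Poisson and Gaussian experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet (2021a) showed that the experiments Poisson$(\lambda)$ and Normal$(\lambda,\lambda)$, $\lambda\ge\lambda_0$, are at Le Cam distance $O(\lambda_0^{-1/2})$. We prove that both deficiencies are asymptotic to $c_1\lambda_0^{-1/2}$, with an explicit constant $c_1\approx0.0755$. We then find the distance from the Poisson experiment to the nearest Gaussian experiment, of any dimension and with any mean and covariance functions. It is asymptotic to $c_2\lambda_0^{-1}$, where $c_2\in(0.0304,\,0.0313)$ is the value of an explicit convex problem. A one-dimensional Gaussian experiment attains this constant.

## 1. Introduction

For $\lambda>0$, let $P_\lambda(k)=\lambda^ke^{-\lambda}/k!$, $k\in\mathbb N_0$, and let $\mathscr P=\{P_\lambda\}_{\lambda\ge\lambda_0}$. The deficiency and the Le Cam distance between two experiments indexed by $\lambda\ge\lambda_0$ are
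$$\delta(\mathscr E,\mathscr E')=\inf_T\sup_{\lambda\ge\lambda_0}\|TE_\lambda-E'_\lambda\|,\qquad \Delta(\mathscr E,\mathscr E')=\max\{\delta(\mathscr E,\mathscr E'),\delta(\mathscr E',\mathscr E)\},$$
where $T$ runs over Markov kernels and $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. Ouimet (2021a, Theorem 3.2 and Corollary 3.3) bounded the distance from $\mathscr P$ to $\mathscr Q=\{\mathrm{Normal}(\lambda,\lambda)\}$ and to $\mathscr Q^\star=\{\mathrm{Normal}(\sqrt\lambda,1/4)\}$ by $C/\sqrt{\lambda_0}$, with $C$ unspecified.

Our first goal is to replace these bounds by exact asymptotics. Theorem 3.2 gives
$$\Delta(\mathscr P,\mathscr Q)\sim\frac{c_1}{\sqrt{\lambda_0}},\qquad \Delta(\mathscr P,\mathscr Q^\star)\sim\frac{c_1}{2\sqrt{\lambda_0}}.$$
Our second and main goal is to optimize over the Gaussian experiment as well. Theorem 3.3 gives
$$\inf_{\mathscr G\text{ Gaussian}}\Delta(\mathscr P,\mathscr G)\sim\frac{c_2}{\lambda_0}.$$
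Both upper bounds come from the local limit theorem of Section 2. The decision problems behind the lower bounds are constructed in Appendix A, and the constants are studied in Appendix B.

**Remark 1.1.** Limits are taken as $\lambda\to\infty$ or $\lambda_0\to\infty$. The variable $Z$ is standard normal, with density $\phi$. The variable $U$ is independent of $Z$ and uniform on $\mathbb T=\mathbb R/\mathbb Z$, which we identify with $[0,1)$. For a function $g(x,u)$, we write $\mathbb E[g]=\mathbb E\,g(Z,U)$ and $\bar g(x)=\int_0^1g(x,u)\,du$. The probabilists' Hermite polynomials are $H_j$, and $e_t(x)=e^{tx-t^2/2}$. The integral of $g$ against a measure $\mu$ is written $\mu g$.

## 2. A local limit theorem for power transformations

Ouimet (2021a, Lemma 2.1) expanded the ratio of $P_\lambda(k)$ to the Normal$(\lambda,\lambda)$ density. For the square root of a uniformly jittered Poisson variable, Brown et al. (2004, Theorem 4) found the squared Hellinger distance $(7+o(1))/(96\lambda)$ from the normal law. The power $2/3$ is known to remove the leading skewness term (Anscombe, 1953). We need the ratio of densities for a general power, and one more term for the power $2/3$.

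Put $p_\lambda(x)=\lambda^xe^{-\lambda}/\Gamma(x+1)$ and $z=z_x=(x-\lambda)/\sqrt\lambda$. We call $\{x:|z_x|\le\log\lambda\}$ the *bulk*. For $\alpha>0$, define a bijection of $\mathbb R$ by
$$\Psi_\alpha(y)=\operatorname{sgn}(y)|\alpha y|^{1/\alpha}-(1-\alpha)/2.$$

**Lemma 2.1 (Local limit theorem).** *Fix $\alpha>0$ and $s\in\mathbb R$. The following expansions hold uniformly in the bulk.*

*(a) If $Y\sim\mathrm{Normal}(\lambda^\alpha/\alpha,\lambda^{2\alpha-1})$, then $\Psi_\alpha(Y)$ has density*
$$p_\lambda(x)\Big\{1+\frac{2-3\alpha}{6\sqrt\lambda}H_3(z)+o(\lambda^{-1/2})\Big\}.$$

*(b) If $Y\sim\mathrm{Normal}\big(\frac32\lambda^{2/3},(\lambda+6s+\frac16)^{1/3}\big)$, then $\Psi_{2/3}(Y)$ has density*
$$p_\lambda(x)\Big\{1+\frac1\lambda\Big(sH_2(z)-\frac{H_4(z)}{216}\Big)+o(\lambda^{-1})\Big\}.$$

*(c) For $|y|\le1$,*
$$\frac{p_\lambda(x+y)}{p_\lambda(x)}=1+y\Big(\frac{H_2(z)}{2\lambda}-\frac z{\sqrt\lambda}\Big)+\frac{y^2H_2(z)}{2\lambda}+o(\lambda^{-1}).$$

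**Remark 2.2.** By the usual Poisson and Gaussian tail bounds, $P_\lambda$ and the laws in (a) and (b) give the complement of the bulk a mass $O(e^{-c\log^2\lambda})$. This is smaller than any power of $\lambda^{-1}$.

*Proof of Lemma 2.1.* Stirling's formula gives, as in Lemma 2.1 of Ouimet (2021a),
$$\log\big(\sqrt{2\pi\lambda}\,p_\lambda(x)\big)=-\frac{z^2}2+\frac{H_3(z)}{6\sqrt\lambda}+\frac1\lambda\Big(-\frac{z^4}{12}+\frac{z^2}4-\frac1{12}\Big)+o(\lambda^{-1}).\tag{2.1}$$
Evaluating this at $x$ and at $x+y$ proves (c).

Let $q$ denote the density in (a) or (b), and let $w=z+(1-\alpha)/(2\sqrt\lambda)$. In case (a), a change of variables gives
$$\log\big(\sqrt{2\pi\lambda}\,q(x)\big)=(\alpha-1)\log\Big(1+\frac w{\sqrt\lambda}\Big)-\frac\lambda{2\alpha^2}\Big\{\Big(1+\frac w{\sqrt\lambda}\Big)^\alpha-1\Big\}^2.$$
The right side is $-z^2/2+(1-\alpha)H_3(z)/(2\sqrt\lambda)+o(\lambda^{-1/2})$. Subtracting (2.1) proves (a).

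In case (b), use $\frac98\{(1+y)^{2/3}-1\}^2=\frac{y^2}2-\frac{y^3}6+\frac{19y^4}{216}+O(y^5)$. Up to $o(\lambda^{-1})$,
$$\begin{aligned}\log\big(\sqrt{2\pi\lambda}\,q(x)\big)&=-\frac{w^2}2+\frac{w^3-2w}{6\sqrt\lambda}+\frac1\lambda\Big(-\frac{19w^4}{216}+\frac{w^2}6+\big(s+\tfrac1{36}\big)H_2(w)\Big)\\&=-\frac{z^2}2+\frac{H_3(z)}{6\sqrt\lambda}+\frac1\lambda\Big(-\frac{19z^4}{216}+\frac{z^2}4-\frac5{72}+\big(s+\tfrac1{36}\big)H_2(z)\Big).\end{aligned}$$
Subtract (2.1) and use $z^4-3=H_4(z)+6H_2(z)$. ∎

## 3. Applications

Section 3.1 treats $\mathscr Q$, $\mathscr Q^\star$ and the other experiments of Lemma 2.1(a). Section 3.2 treats the class of all Gaussian experiments.

### 3.1. Exact constants for the classical Gaussian experiments

Carter (2002) compared multinomial and Gaussian experiments by uniform jittering and rounding. The same kernels underlie the upper bounds of Ouimet (2021a, 2021b); see also Genest and Ouimet (2023) for negative multinomial experiments. Ray and Schmidt-Hieber (2018) obtained matching orders, up to constants, for Poisson processes and Gaussian white noise, with lower bounds based on Bayes risks. Closest to our question is Mammen (1987), who studied the homoscedastic Gaussian experiment that locally best approximates a one-dimensional exponential family. Our use of a long, nearly flat prior is modelled on the theory of translation experiments (Torgersen, 1972).

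The kernels that reach the exact constants also make rare jumps of the size of one standard deviation. Let $\mathcal C_2$ be the convex cone of finite sums
$$\ell(x,u)=c(u)+\sum_ja_j(u)\{e_{t_j}(x)-1\},$$
where $t_j\in\mathbb R$, the functions $c$ and $a_j\ge0$ are continuous on $\mathbb T$, and $\int_0^1c=0$. Let $\mathcal C_1$ be the subcone in which $c=0$ and the $a_j$ are constant. Put
$$\mathrm d_i(g)=\inf_{\ell\in\mathcal C_i}\tfrac12\mathbb E|g+\ell|,\qquad i=1,2.$$
As $t\downarrow0$, we have $(e_{\pm t}-1)/t\to\pm H_1$ and $(e_t+e_{-t}-2)/t^2\to H_2$ in $L^1(\phi)$. So the closure of $\mathcal C_1$ contains $\pm H_1$, and the closure of $\mathcal C_2$ contains $a(u)H_2(x)$ for every continuous $a\ge0$.

Fix $m\in\{1,2\}$ and let $\Lambda(x)=(1-|x|)_+$. For $\ell\in\mathcal C_2$, the kernel $T_\ell$ sends $k\in\mathbb N_0$ to the density
$$x\mapsto\Lambda(x-k)+k^{-m/2}\Big[c(x)\Lambda(x-k)+\sum_ja_j(x)\big\{\Lambda(x-k-\lfloor t_j\sqrt k\rfloor)-\Lambda(x-k)\big\}\Big].$$
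This integrates to one, because $\sum_{k\in\mathbb Z}\Lambda(x-k)=1$. For $\ell\in\mathcal C_1$, the kernel $T'_\ell$ rounds $x\in\mathbb R$ to the nearest $k\in\mathbb N_0$, and then moves to $k+\lfloor t_j\sqrt k\rfloor$ with probability $a_jk^{-m/2}$. In both kernels the terms in $k^{-m/2}$ are omitted for $k$ below a large constant, so that the kernels are well defined.

**Theorem 3.1.** *Let $g$ be a polynomial. Let $\mu_\lambda$ be laws with mass $o(\lambda^{-1})$ outside the bulk, and with density $p_\lambda(x)\{1+\lambda^{-m/2}g(z_x)+o(\lambda^{-m/2})\}$ uniformly in the bulk. Then*
$$\begin{aligned}\lambda^{m/2}\|T'_\ell\mu_\lambda-P_\lambda\|&\to\tfrac12\mathbb E\big|g+\tfrac{m-1}{24}H_2+\ell\big|,&&\ell\in\mathcal C_1,\\ \lambda^{m/2}\|T_\ell P_\lambda-\mu_\lambda\|&\to\tfrac12\mathbb E\big|-g+\tfrac{m-1}2U(1-U)H_2+\ell\big|,&&\ell\in\mathcal C_2.\end{aligned}$$

*Proof.* By Lemma 2.1(c), rounding $\mu_\lambda$ gives a point $k$ of the bulk the mass
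$$P_\lambda(k)\big\{1+\lambda^{-m/2}g(z_k)+H_2(z_k)/(24\lambda)+o(\lambda^{-m/2})\big\}.$$
The term in $1/24$ is Sheppard's correction. Likewise, at $x=k+u$ with $0\le u<1$, the density of $T_0P_\lambda$ is
$$(1-u)P_\lambda(k)+uP_\lambda(k+1)=p_\lambda(x)\Big\{1+\frac{u(1-u)}{2\lambda}H_2(z_x)+o(\lambda^{-1})\Big\}.\tag{3.1}$$

Next consider a jump. On a window $|z_k|\le R$, the function $\lfloor t\sqrt k\rfloor$ is monotone and equals $t\sqrt\lambda+O_R(1)$, so it changes value $O_R(1)$ times. Hence all but $O_R(1)$ integers $j$ of the translated window have exactly one preimage in the window under $k\mapsto k+\lfloor t\sqrt k\rfloor$. By (2.1), that preimage has mass $\lambda^{-1/2}\phi(z_j-t)(1+o(1))$. Letting $R\to\infty$ shows that the image of $P_\lambda$ is within $o(1)$ of $\lambda^{-1/2}\phi(z_j)e_t(z_j)$ in $\ell^1$.

Since $k/\lambda\to1$ in the bulk, the terms in $k^{-m/2}$ therefore add $\lambda^{-m/2}\lambda^{-1/2}\phi(z_x)\ell(z_x,x)$ to either output, with an $L^1$ error $o(\lambda^{-m/2})$. Both limits now follow by Riemann sums. ∎

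For $\alpha>0$, let $\mathscr Q_\alpha=\{\mathrm{Normal}(\lambda^\alpha/\alpha,\lambda^{2\alpha-1})\}_{\lambda\ge\lambda_0}$. Then $\mathscr Q_1=\mathscr Q$, and $\mathscr Q_{1/2}$ is equivalent to $\mathscr Q^\star$. Define
$$c_1=\frac13\max_{h>0}\ h\,\phi(r)\Big(2r\sqrt{1-e^{-h^2}}-h\Big),\qquad r=r(h)=h^{-1}\operatorname{arcosh}\big(e^{h^2/2}\big).\tag{3.2}$$
Numerically, the maximum occurs near $h=1.67$, and $c_1\approx0.0755$.

**Theorem 3.2 (Exact deficiencies).** *For every $\alpha>0$,*
$$\lim\sqrt{\lambda_0}\,\delta(\mathscr P,\mathscr Q_\alpha)=\lim\sqrt{\lambda_0}\,\delta(\mathscr Q_\alpha,\mathscr P)=|3\alpha-2|\,c_1.$$

All our lower bounds use the following local notation. Put $\varepsilon=\lambda_0^{-1/2}$ and $\lambda=\lambda_0e^{\varepsilon\theta}$, and index laws by $\theta\ge0$. If $K$ is the Poisson observation and $\zeta=\varepsilon(K-\lambda_0)$, then
$$\frac{dP_\theta}{dP_0}=L_\theta(\zeta),\qquad L_\theta(x)=e^{\theta x-\psi(\theta)},\qquad\psi(\theta)=\lambda_0(e^{\varepsilon\theta}-1-\varepsilon\theta).$$
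The weight $\nu(\theta)=e^{\psi(\theta)-\theta^2/2}$ tends to one uniformly on compact sets, and $\nu(\theta)L_\theta(x)=\phi(x-\theta)/\phi(x)$.

An experiment $\mathscr E$ with a real statistic $X$ is *of type $m$* if $X\Rightarrow Z$ under $E_0$ and, uniformly for bounded $\theta$,
$$E_\theta=L_\theta(X)(1+\varepsilon^mn_\theta)E_0+o(\varepsilon^m)\quad\text{in total variation},$$
with $L_\theta(X)n_\theta$ bounded in $L^2(E_0)$. The pair $(\mathscr P,\zeta)$ is of both types, with $n_\theta=0$.

A *gain* is a bounded measurable $f:\mathbb R\times\mathbb T\to[0,\infty)$ for which $F(t,u)=\mathbb Ef(Z+t,u)$ satisfies
$$F(t,u)\le F(0,u)\ \text{ for all }t,u,\qquad F(0,u)\text{ does not depend on }u.$$
It is *regular* if it is a trigonometric polynomial in $u$ with coefficients in $C_c^\infty(\mathbb R)$. Note that $\partial_t^jF(0,u)=\mathbb E[f(Z,u)H_j(Z)]$.

*Proof of Theorem 3.2.* Let $\beta=(2-3\alpha)/6$. Lemma 2.1(a) and Theorem 3.1 with $m=1$ bound the two upper limits by $\mathrm d_1(\pm\beta H_3)$. By Lemma B.1, this equals $6|\beta|c_1$.

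For the lower bounds, let $Y$ be the observation in $\mathscr Q_\alpha=\{Q_\theta\}$. Let $\xi$ be $\varepsilon(\Psi_\alpha(Y)-\lambda_0)$, truncated at $\pm\frac12\log\lambda_0$. We have $p_\lambda(x)/p_{\lambda_0}(x)=L_\theta(\varepsilon(x-\lambda_0))$. So Lemma 2.1(a) and Remark 2.2 show that $(\mathscr Q_\alpha,\xi)$ is of type 1, with $n_\theta=\beta\{H_3(\xi-\theta)-H_3(\xi)\}$.

Let $f\le1$ be a regular gain not depending on $u$. Let $\tau_\theta$ be the functions of Lemma A.1, with $h=0$ and $M$ large. The centred jitter $T_0$ changes $P_\theta\tau_\theta(\zeta)$ by $O(\varepsilon^2)$. Hence (3.1) and Lemma 2.1(a) give, uniformly in $\theta$,
$$Q_\theta\tau_\theta(\xi)-P_\theta\tau_\theta(\zeta)=\varepsilon\beta\,\mathbb E[\tau_\theta(Z+\theta)H_3(Z)]+o(\varepsilon).$$
Apply Lemma A.2 and discard its nonnegative term in $\mathcal R$. With $C$ independent of $M$, we obtain
$$(M+C)\liminf\varepsilon^{-1}\delta(\mathscr P,\mathscr Q_\alpha)\ge M\beta\,\mathbb E[fH_3]-C.$$
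The same holds for $\delta(\mathscr Q_\alpha,\mathscr P)$ with $-\beta$ in place of $\beta$. Let $M\to\infty$, and choose $f$ by Lemma B.1. ∎

### 3.2. The nearest Gaussian experiment

By a *Gaussian experiment* we mean any family $\{\mathrm{Normal}_d(\mu(\lambda),\Sigma(\lambda))\}_{\lambda\ge\lambda_0}$. The dimension $d$ and the functions $\mu,\Sigma$ may depend on $\lambda_0$, and no regularity is assumed. One example is
$$\mathscr G_s=\Big\{\mathrm{Normal}\Big(\tfrac32\lambda^{2/3},\big(\lambda+6s+\tfrac16\big)^{1/3}\Big)\Big\}_{\lambda\ge\lambda_0}.$$
For $s,\gamma\in\mathbb R$, put
$$g_1=\big(s+\tfrac1{24}\big)H_2-\gamma H_4,\qquad g_2=\big(\tfrac{u(1-u)}2-s\big)H_2+\gamma H_4,$$
and define
$$V(\gamma)=\min_{s\in\mathbb R}\max\{\mathrm d_1(g_1),\mathrm d_2(g_2)\},\qquad c_2=V(1/216).\tag{3.3}$$

**Theorem 3.3 (Distance to the Gaussian class).** *We have*
$$\lim_{\lambda_0\to\infty}\ \lambda_0\inf_{\mathscr G\text{ Gaussian}}\Delta(\mathscr P,\mathscr G)=c_2,\qquad 0.0304<c_2<\tfrac1{32}.$$
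*If $s$ attains the minimum defining $c_2$, then $\lambda_0\Delta(\mathscr P,\mathscr G_s)\to c_2$. The explicit choice $s=7/540$ gives $\limsup\lambda_0\Delta(\mathscr P,\mathscr G_s)<1/32$.*

We first describe all Gaussian experiments within $O(\varepsilon^2)$ of $\mathscr P$. Their log-likelihood ratios are quadratic polynomials. Matching the Poisson skewness then forces an excess of kurtosis, which appears below as $\beta_4\ge1/72$. The control of a Gaussian quadratic form by its fourth cumulant is familiar from Nualart and Peccati (2005).

**Lemma 3.4.** *Let $\lambda_0\to\infty$ along a sequence, and let $\mathscr G=\{G_\theta\}$ be Gaussian experiments with $\Delta(\mathscr P,\mathscr G)=O(\varepsilon^2)$. Along a subsequence, there are statistics $\xi$ and constants $\beta_3\in\mathbb R$ and $\beta_4\ge1/72$ with the following properties, where $u=\lambda_0+\xi/\varepsilon\bmod1$.*

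*(a) The pair $(\mathscr G,\xi)$ is of type 2, and $(\xi,u)\Rightarrow(Z,U)$ under $G_0$.*

*(b) Let $\tau(x,u)$ be a trigonometric polynomial in $u$ with smooth coefficients, such that $\bar\tau'$ and $\tau-\bar\tau$ have compact support. Then*
$$\varepsilon^{-2}\{G_\theta\tau(\xi,u)-P_\theta\bar\tau(\zeta)\}\tag{3.4}$$
*is bounded. The bound is uniform when $\theta$, the degree, these supports and each derivative of $\tau$ stay bounded. If $\mathbb E[\bar\tau(Z+\theta)H_j(Z)]=0$ for $j=1,2$, then (3.4) converges to*
$$\mathbb E\big[\bar\tau(Z+\theta)\{\beta_4H_4(Z)+(4\beta_4\theta+\beta_3)H_3(Z)\}\big].$$

*Proof.* We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $N$ of degree at most two in a Gaussian vector satisfies $\|N\|_p\le(p-1)\|N\|_2$ for $p\ge2$. Consequently $N/\|N\|_2$ has a universally bounded exponential moment. Also, by the Paley–Zygmund inequality,
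$$\Pr(|N|\ge\|N\|_2/2)\ge1/144.\tag{3.5}$$

*Step 1: the likelihood ratios.* For bounded $\theta$, eventually $\|G_\theta-G_0\|\le\|P_\theta-P_0\|+O(\varepsilon^2)<1$. These Gaussian laws thus have the same affine support, and we may take $G_0$ to be standard normal on it. Define polynomials of degree at most two by
$$\xi=\log\frac{dG_1}{dG_0}+\psi(1),\qquad N_\theta=\log\frac{dG_\theta}{dG_0}-\theta\xi+\psi(\theta).$$
The same formulas in $\mathscr P$ give $\zeta$ and $0$. We claim that, for $h\in C_c^\infty(\mathbb R^2)$ and uniformly for bounded $\theta$,
$$G_0h(\xi,N_\theta)=P_0h(\zeta,0)+O(\varepsilon^2),\qquad G_0|h(\xi,N_\theta)|=P_0|h(\zeta,0)|+O(\varepsilon^2).\tag{3.6}$$

To see this, write $h(\xi,N_\theta)=A(r)$, where $r$ is the pair of likelihood ratios and $A\in C_c^\infty((0,\infty)^2)$. Let $B(r)=C\sqrt{1+|r|^2}$, with $C$ so large that $B+A$ is convex. Both $A$ and $|A|$ are linear combinations of the convex functions $B$, $B+A$ and $\max(B,B+A)$. Each of these has the form $\sup_v(v_0+v_1r_1+v_2r_2)$, with $v$ in a compact convex set. Its expectation is therefore the optimal Bayes gain of a bounded decision problem with parameters $0,1,\theta$. Such gains differ by $O(\Delta)$ between the two experiments, which proves (3.6).

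By (3.6), $\xi\Rightarrow Z$. Moreover, the event $\Omega=\{|\xi|\le5,\,|N_\theta|\le5\}$ eventually has probability at least $1-1/288$, and $G_0[|N_\theta|\mathbf 1_\Omega]=O(\varepsilon^2)$. Now (3.5) shows that $n_\theta=\varepsilon^{-2}N_\theta$ is bounded in $L^2(G_0)$. It also shows that $\xi$ is bounded in $L^2$, so all moments of $\xi$ converge to those of $Z$.

*Step 2: the cumulants of $\xi$.* After a rotation, $\xi=\text{const}+\sum_i(a_iY_i^2+b_iY_i)$ with independent standard normal $Y_i$. Let $a=\max_i|a_i|$. The cumulants and the characteristic function satisfy
$$\frac{\kappa_j}{j!}=\sum_i(2a_i)^{j-2}\Big(\frac{2a_i^2}j+\frac{b_i^2}2\Big)\quad(j\ge2),\qquad|G_0e^{it\xi}|\le\exp\Big(-\frac{\kappa_2t^2}{2+8a^2t^2}\Big).\tag{3.7}$$
For the inequality, the $i$th factor has modulus $(1+4a_i^2t^2)^{-1/4}\exp\{-b_i^2t^2/(2+8a_i^2t^2)\}$, and $\log(1+x)\ge x/(1+x)$. It follows that
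$$48a^4\le\kappa_4,\qquad\frac{|\kappa_j|}{j!}\le(2a)^{j-4}\frac{\kappa_4}{4!}\quad(j\ge4),\qquad\kappa_3^2\le\tfrac34\kappa_2\kappa_4.\tag{3.8}$$
The last bound uses the Cauchy–Schwarz inequality and $(8a_i^2+6b_i^2)^2\le36(2a_i^2+b_i^2)(a_i^2+b_i^2)$.

The cumulants of $\zeta$ are $\kappa'_1=0$ and $\kappa'_j=\varepsilon^{j-2}$ for $j\ge2$. Put $d_j=(\kappa_j-\kappa_j')/j!$ and $\rho=\varepsilon^2+\sum_{j=1}^4|d_j|$. Then $\rho\to0$ and $a=O(\rho^{1/4})$. In particular, each exponential moment of $\xi$ is eventually bounded. For $w=b+it$ with $b$ bounded and $|t|\le\rho^{-1/100}$, (3.8) gives, uniformly,
$$G_0e^{w\xi}=P_0e^{w\zeta}\Big\{1+\sum_{j=1}^4d_jw^j+o(\rho)\Big\}.$$
Also $P_0e^{w\zeta}$ is bounded and converges pointwise to $e^{w^2/2}$. Let $h(x)=e^{bx}h_0(x)$, with $h_0$ constant or in the Schwartz class. Fourier inversion of $h_0$ yields
$$G_0h(\xi)-P_0h(\zeta)=\sum_{j=1}^4d_j\,\mathbb E[hH_j]+o(\rho),\tag{3.9}$$
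since the frequencies $|t|>\rho^{-1/100}$ contribute $o(\rho)$.

Choose $h_1,\dots,h_4\in C_c^\infty$ with $\mathbb E[h_iH_j]=\mathbf 1_{i=j}$. Comparing (3.9) with (3.6) at $\theta=0$ gives $d_j=O(\varepsilon^2)+o(\rho)$. Hence $\rho=O(\varepsilon^2)$, and along a subsequence $d_j/\varepsilon^2\to\beta_j$ for $j\le4$. Now $\kappa_2\to1$ and $\kappa_3\sim\varepsilon$, so (3.8) gives $\kappa_4\ge(\frac43+o(1))\varepsilon^2$. Thus $\beta_4\ge1/72$.

Finally, $dG_\theta/dG_0=L_\theta(\xi)e^{\varepsilon^2n_\theta}$. The exponential moment bounds and Hölder's inequality show that $(\mathscr G,\xi)$ is of type 2.

*Step 3: the joint limit.* Fix $\theta$, and let $(Z,U',N)$ be a limit point in law of $(\xi,u,n_\theta)$. For real $t,t'$ and an integer $j\ne0$, put $\omega=t+2\pi j/\varepsilon$. Apply the inequality in (3.7) to the polynomial $\xi+t'n_\theta/\omega$ at frequency $\omega$. Its variance tends to one and its quadratic part has spectral radius tending to zero. So $G_0e^{i(t\xi+t'n_\theta+2\pi ju)}\to0$. Therefore $U'$ is uniform and independent of $(Z,N)$, which completes (a).

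Write $n_\theta=v_0+v\cdot Y+Y^\top SY-\operatorname{tr}S$, with $S$ symmetric. Here $v_0$, $|v|$ and the Hilbert–Schmidt norm of $S$ are bounded. Tilt $G_0$ by $e^{t\xi}$, with $t$ real. The $Y_i$ remain independent, with means $tb_i/(1-2ta_i)$ and variances $1/(1-2ta_i)$. The tilted mean of $n_\theta$ is therefore
$$v_0+t\Big(v\cdot b+2\sum_iS_{ii}a_i\Big)+t^2\,b^\top Sb+O(a).$$
Thus $\mathbb E[Ne_t(Z)]$ is a polynomial of degree at most two in $t$. By uniqueness of Laplace transforms, $\mathbb E[N\mid Z]$ is a polynomial of degree at most two in $Z$.

*Step 4: proof of (b).* We have
$$G_\theta\tau=G_0[\bar\tau L_\theta]+G_0[(\tau-\bar\tau)L_\theta]+\varepsilon^2G_0[\tau L_\theta n_\theta]+o(\varepsilon^2).$$
Since $a^2=O(\varepsilon)$, (3.7) gives $|G_0e^{it\xi}|\le e^{-c/\varepsilon}$ for $|t|\ge1/\varepsilon$. Fourier inversion of each coefficient of $(\tau-\bar\tau)L_\theta$ shows that the second term is $o(\varepsilon^2)$.

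The function $\bar\tau$ is a constant plus $e^x$ times a Schwartz function. So (3.9) applies to the first term:
$$G_0[\bar\tau L_\theta]-P_\theta\bar\tau(\zeta)=\varepsilon^2\sum_{j=1}^4\beta_j\,\mathbb E[\bar\tau(Z+\theta)H_j(Z+\theta)]+o(\varepsilon^2).$$
These estimates give the uniform bound on (3.4).

Under the orthogonality assumption, subtract a constant from $\tau$ so that $\bar\tau(Z+\theta)$ is orthogonal to all polynomials of degree at most two. Step 3 then gives $G_0[\tau L_\theta n_\theta]\to0$. The stated limit follows from $H_j(x+\theta)=\sum_i\binom ji\theta^{j-i}H_i(x)$. ∎

*Proof of Theorem 3.3.* Lemma 2.1(b) and Theorem 3.1 with $m=2$ give
$$\limsup\lambda_0\Delta(\mathscr P,\mathscr G_s)\le\max\{\mathrm d_1(g_1),\mathrm d_2(g_2)\}\qquad\text{with }\gamma=1/216.$$
The numerical assertions are in Lemma B.3. It remains to prove the lower bound.

Take a sequence of Gaussian experiments with $\lambda_0\Delta(\mathscr P,\mathscr G)\to c<\infty$. We may assume that the laws depend measurably on the parameter. Indeed, rounding $\lambda$ down to the grid $\lambda_0+\lambda_0^{-2}\mathbb N_0$ increases $\Delta$ by at most $\lambda_0^{-2}$. Apply Lemma 3.4, and put $\gamma=\beta_4/3\ge1/216$.

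Let $(f_1,f_2)$ be an admissible pair of regular gains, even in $x$, as defined in Appendix B. Let both vanish for $|x|\ge R$, where $R\ge1$, and put $f=\bar f_2-f_1$.

*Step 1: cancelling the unknown terms.* We have $\mathbb E[fH_j]=0$ for $j=1,2,3$. So $f'\phi$ is orthogonal to $1,x,x^2$, and $f'\phi=k'''$ for a smooth $k$ supported in $[-R,R]$. Integration by parts gives $\mathbb E[fH_4]=-6\int k$.

Use Lemma A.1 twice, with the same $R,M,A$ and the same auxiliary functions. Let $\tau^{(2)}_\theta$ correspond to $f_2$ and $h=0$. Let $\tau_\theta^{(1)}$ correspond to $f_1$ and
$$h(v,x)=-\{2\chi'(v)k''(x)+\chi''(v)k'(x)\}/\phi(x).$$
Then $\sigma_\theta=\tau^{(2)}_\theta-\tau^{(1)}_\theta$ satisfies $\bar\sigma_\theta'(y)\phi(y-\theta)=\partial_y^2\{\chi(y)k'(y-\theta)\}$. Hence, for $j\ge1$,
$$\mathbb E[\bar\sigma_\theta(Z+\theta)H_j(Z)]=\int\chi(y)k'(y-\theta)H_{j-1}''(y-\theta)\,dy.$$
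This vanishes for $j=1,2$ and every $\theta$. Lemma 3.4(b) and dominated convergence give
$$\begin{aligned}\varepsilon^{-2}\int\nu(\theta)\{G_\theta\sigma_\theta-P_\theta\bar\sigma_\theta\}\,d\theta&\to\iint\chi(y)k'(y-\theta)\{6\beta_4(y-\theta)+8\beta_4\theta+2\beta_3\}\,d\theta\,dy\\&=2\beta_4\int k\int\chi=\gamma\,\mathbb E[(f_1-f_2)H_4]\int\chi.\end{aligned}\tag{3.10}$$

Choose kernels in both directions with errors at most $(c+o(1))\varepsilon^2$. We now bound the terms in $\mathcal R$ of Lemma A.2. Let $I=[M+2,2M-2]$, fix $\eta>0$, and put
$$b_i(x,u)=\mathbf 1_I(x)\big(-\tfrac12\partial_t^2F_i(0,u)-\eta\big)_+/\phi(x).$$
In either direction, write $D=\xi-\zeta$. Then $D/\varepsilon\in u+\mathbb Z$, and $D\to0$ in probability by Lemma A.2. Lemma A.1 and Taylor's formula give an $\eta'>0$ such that
$$\frac{\mathcal R_1(\xi,\zeta)}{\phi(\xi)}\ge b_1(\xi)D^2\mathbf 1_{|D|\le\eta'},\qquad\frac{\mathcal R_2(\zeta,\xi,u)}{\phi(\zeta)}\ge b_2(\xi,u)D^2\mathbf 1_{|D|\le\eta'}.$$

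*Step 2: from $\mathscr G$ to $\mathscr P$.* We have $D^2\ge\varepsilon^2\min(u,1-u)^2$, and $\mathbb E\min(U,1-U)^2=1/12$. Use Lemma 3.4(a), and then let $\eta\downarrow0$:
$$\liminf\varepsilon^{-2}\,\mathbf E\frac{\mathcal R_1(\xi,\zeta)}{\phi(\xi)}\ge-(M-4)\,\mathbb E\big[\tfrac1{24}f_1H_2\big].\tag{3.11}$$

*Step 3: from $\mathscr P$ to $\mathscr G$.* Here we first show that $D$ is nearly centred. Let $b(\xi,u)$ be bounded and vanish for $\xi\notin I$. Test the kernel at $\theta\in\{0,1,2\}$ against the bounded function $b/L_\theta(\xi)$. This gives
$$\mathbf E[be^{-\theta D}]=G_\theta[b/L_\theta(\xi)]+O(\varepsilon^2)=G_0b+O(\varepsilon^2).$$
So $\mathbf E[b(e^{-D}-1)]$ and $\mathbf E[|b|(e^{-D}-1)^2]$ are $O(\varepsilon^2)$. Since $|D\mathbf 1_{|D|\le\eta'}+e^{-D}-1|\le C(e^{-D}-1)^2$, we obtain
$$\mathbf E[bD\mathbf 1_{|D|\le\eta'}]=O(\varepsilon^2).$$
The product of the consecutive integers $D/\varepsilon-u$ and $D/\varepsilon-u+1$ is nonnegative, which means that
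$$D^2\ge\varepsilon^2u(1-u)+\varepsilon(2u-1)D.$$
Taking $b=(2u-1)b_2$ shows that the last term contributes $O(\varepsilon^3)$. The output $(\xi,u)$ still converges in law to $(Z,U)$. Letting $\eta\downarrow0$ gives
$$\liminf\varepsilon^{-2}\,\mathbf E\frac{\mathcal R_2(\zeta,\xi,u)}{\phi(\zeta)}\ge-(M-4)\,\mathbb E\big[\tfrac{U(1-U)}2f_2H_2\big].\tag{3.12}$$

*Step 4: conclusion.* Add the inequalities of Lemma A.2 for the two directions, and insert (3.10)–(3.12). Since $\|f_1\|_\infty+\|f_2\|_\infty\le1$, we get
$$c\,(M+C)\ge M\,\mathcal V_\gamma(f_1,f_2)-C,$$
where $\mathcal V_\gamma$ is defined in (B.1) and $C$ does not depend on $M$. Let $M\to\infty$, and take the supremum over $(f_1,f_2)$. Lemmas B.2 and B.3 give $c\ge V(\gamma)\ge V(1/216)=c_2$. ∎

## Appendix A. Technical lemmas

The first lemma confines a translation-invariant decision problem to a bounded parameter interval, without changing its Bayes rule.

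Let $f$ be a regular gain vanishing for $|x|\ge R\ge1$. For large $M$, put $B=[M,M+1]\cup[2M-1,2M]$. Choose smooth $[0,1]$-valued functions as follows.

- $\chi$ equals one on $[M+1,2M-1]$, vanishes outside $[M,2M]$, and has derivatives bounded independently of $M$.
- $\chi_*$ equals one within distance $R$ of $B$, and vanishes beyond distance $R+1$.
- $f_*$ is even and nonincreasing in $|x|$. It equals one on $[-R,R]$ and vanishes for $|x|\ge R+1$.

Let $h(v,x)$ be smooth, supported in $B\times[-R,R]$ and bounded independently of $M$, with $\mathbb Eh(v,Z)=0$ for all $v$. Define
$$\tau_\theta(y,u)=\chi(y)(f-\bar f)(y-\theta,u)+\int_{-\infty}^y\big\{\chi(v)\bar f'(v-\theta)+h(v,v-\theta)+A\chi_*(v)f_*'(v-\theta)\big\}\,dv,$$
$$\mathcal R(x,y,u)=\int\{\bar\tau_\theta(x)-\tau_\theta(y,u)\}\,\phi(x-\theta)\,d\theta.$$

**Lemma A.1.** *For every sufficiently large $A$, there is a constant $C$ such that the following holds for all large $M$.*

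*(a) We have $|\tau_\theta|\le C$. Moreover, $\tau_\theta=0$ for $\theta\notin[M-C,2M+C]$, and $\tau_\theta(y,u)=f(y-\theta,u)$ for $\theta\in[M+C,2M-C]$.*

*(b) We have $\mathcal R\ge0$ everywhere, and $\mathcal R(x,y,u)\ge F(0,u)-F(y-x,u)$ for $x,y\in[M+1,2M-1]$.*

*Proof.* Part (a) follows from the supports. Since $F(0,u)$ is constant, $\mathcal R(x,x,u)=0$. With $t=y-x$ and $F_*(t)=\mathbb Ef_*(Z+t)$,
$$-\partial_y\mathcal R=\chi(y)\partial_tF(t,u)+\chi'(y)(F-\bar F)(t,u)+\mathbb Eh(y,Z+t)+A\chi_*(y)F_*'(t).\tag{A.1}$$
Each of the first three terms has the form $\mathbb Eg(Z+t)$, with $g$ bounded, supported in $[-R,R]$ and satisfying $\mathbb Eg(Z)=0$. For such $g$,
$$|\mathbb Eg(Z+t)|=e^{-t^2/2}\big|\mathbb E[g(Z)(e^{tZ}-1)]\big|\le2\|g\|_\infty e^{-t^2/2}\sinh(R|t|).$$
On the other hand,
$$F_*'(t)=-2e^{-t^2/2}\int_R^{R+1}|f_*'(w)|\,\phi(w)\sinh(wt)\,dw.$$

Suppose that $t>0$; the case $t<0$ is symmetric. For $A$ large, (A.1) is nonpositive wherever $\chi_*(y)=1$. It is also nonpositive whenever $t\ge R$. Indeed, $\partial_tF\le0$ there, and the two middle terms vanish off $B$.

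If $[x,x+R]$ meets $B$, then $\chi_*=1$ on this interval, so (A.1) is nonpositive for all $y>x$. Otherwise, $\chi$ is constant on the interval and the middle terms vanish on it. Integration then gives
$$\mathcal R\ge\chi(x)\{F(0,u)-F(t,u)\}\ge0\qquad\text{for }0<t\le R,$$
and $\mathcal R$ is nondecreasing in $y$ afterwards. The same integration proves the last assertion. ∎

**Lemma A.2.** *Let $(\mathscr E,X)$ and $(\mathscr E',Y)$ be of type $m$, and let $T$ be a kernel with $\sup_\theta\|TE_\theta-E_\theta'\|\le\delta=O(\varepsilon^m)$. Let $u$ be a $\mathbb T$-valued statistic in $\mathscr E'$. Assume that $\tau_\theta$ does not depend on $u$, or that $(\mathscr E,X)=(\mathscr P,\zeta)$. Let $\mathbf E$ denote expectation under the joint law generated by $E_0$ and $T$. Then $Y-X\to0$ in probability and, for fixed large $M$,*
$$\delta\,(M\|f\|_\infty+C)\ge\int\nu(\theta)\{E_\theta'\tau_\theta(Y,u)-E_\theta\bar\tau_\theta(X)\}\,d\theta+\mathbf E\frac{\mathcal R(X,Y,u)}{\phi(X)}+o(\varepsilon^m),$$
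*with $C$ independent of $M$.*

*Proof.* Any limit point $(X_\infty,Y_\infty)$ of $(X,Y)$ has standard normal marginals. The variables $L_1(X)$ are uniformly integrable, because their means tend to one, the mean of their limit in law. So $\|TE_1-E'_1\|\to0$ implies $\mathbb E[e^{X_\infty}\mid Y_\infty]=e^{Y_\infty}$. The two exponentials have the same second moment, and hence $X_\infty=Y_\infty$. This proves the first claim.

The difference $E'_\theta\tau_\theta-TE_\theta\tau_\theta$ is at most $\delta$ times the oscillation of $\tau_\theta$. By Lemma A.1(a), its integral against $\nu$ is at most $\delta(M\|f\|_\infty+C)+o(\varepsilon^m)$. Furthermore,
$$\int\nu(\theta)\{E_\theta\bar\tau_\theta(X)-TE_\theta\tau_\theta\}\,d\theta=\mathbf E\int\frac{\phi(X-\theta)}{\phi(X)}(1+\varepsilon^mn_\theta)\{\bar\tau_\theta(X)-\tau_\theta(Y,u)\}\,d\theta+o(\varepsilon^m).$$
The part without $n_\theta$ is $\mathbf E[\mathcal R/\phi(X)]$. The part with $n_\theta$ vanishes if $\mathscr E=\mathscr P$. Otherwise it is $o(\varepsilon^m)$ by the Cauchy–Schwarz inequality, since $\tau_\theta(X)-\tau_\theta(Y)\to0$ in $L^2$ uniformly in $\theta$. ∎

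## Appendix B. The constants $c_1$ and $c_2$

The extremal problem behind Theorem 3.2 is solved by a drift and a single jump size.

**Lemma B.1.** *We have $\mathrm d_1(\pm H_3)=6c_1$. For either sign, there are regular gains $f\le1$, not depending on $u$, with $\mathbb E[fH_3]$ arbitrarily close to $\pm6c_1$.*

*Proof.* By the reflection $x\mapsto-x$, one sign suffices. Let $r=r(h)$ be as in (3.2), so that $\cosh(rh)=e^{h^2/2}$. Since $\cosh x<\min(e^x,e^{x^2/2})$ for $x>0$, we have $r>\max(1,h/2)$. Put
$$J_h=[-r,h-r]\cup[r,h+r],\qquad F_h(t)=\Pr(Z+t\in J_h).$$
Then $F_h'(t)=\mu(t)-\mu(t-h)$, where $\mu(t)=2\phi(r)e^{-t^2/2}\cosh(rt)$. Thus $F_h'$ vanishes at $0$, $h/2$ and $h$. The function $e^{t^2/2}F_h'(t)$ is a combination of four exponentials, so it has at most three zeros, counted with multiplicity. Also $F_h$ is positive, symmetric about $h/2$ and vanishes at infinity. Its global maxima are therefore exactly $0$ and $h$. So $\mathbf 1_{J_h}$ is a gain, and
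$$S(h):=\mathbb E[\mathbf 1_{J_h}H_3]=\mu''(0)-\mu''(h)=2h\phi(r)\{2r\tanh(rh)-h\}.$$
The function $S$ tends to zero at $0$ and at $\infty$, and $S(1)>0$. Its maximum is thus attained, and it equals $6c_1$. Fix a maximizer $h$. For every $\ell\in\mathcal C_1$,
$$\tfrac12\mathbb E|H_3-\ell|\ge\mathbb E[\mathbf 1_{J_h}(H_3-\ell)]\ge6c_1.$$

For the reverse inequality, let $g(x)=x^3-bx-w\{e_h(x)-1\}$. The function $(e_h(x)-1)/x$ is strictly increasing for $x>0$. We can therefore choose $b$ and $w>0$ so that $g(r)=g(h+r)=0$. The definition of $r$ gives $g(r)+g(-r)=0$, so $g(-r)=0$ as well. For every $v>0$,
$$S(v)=\int_{J_v}\big[x^3-bx-w\{e_v(x)-1\}\big]\phi(x)\,dx.$$
Differentiating at $v=h$ and using $F_h'(h)=0$ gives $g(h-r)\phi(h-r)\{1-r'(h)\}=0$. But
$$r'(h)=\coth(rh)-\frac rh<1+\frac1{rh}-\frac rh<1,$$
so $g(h-r)=0$. Since $g''''<0$, the four endpoints of $J_h$ are the only zeros of $g$, and they are simple. As $g(x)\to-\infty$ when $x\to\infty$, $g$ is positive exactly in the interior of $J_h$. Hence $\frac12\mathbb E|g|=\mathbb E[\mathbf 1_{J_h}g]=6c_1$. Finally, $H_3-g$ lies in the closure of $\mathcal C_1$, so $\mathrm d_1(-H_3)\le6c_1$.

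To obtain regular gains, convolve $\mathbf 1_{J_h}$ with an even mollifier. The resulting $F$ is symmetric about $h/2$ and uniformly close to $F_h$, so it has a global maximizer close to $0$. Translate that maximizer to $0$. ∎

We now turn to (3.3). Call a pair of gains $(f_1,f_2)$ *admissible* if $f_1$ does not depend on $u$, $\|f_1\|_\infty+\|f_2\|_\infty\le1$, and $\mathbb E[(f_1-f_2)H_2]=0$. For such a pair, and any $s$, put
$$\mathcal V_\gamma(f_1,f_2)=-\mathbb E[f_1g_1+f_2g_2]=\gamma\,\mathbb E[(f_1-f_2)H_4]-\mathbb E\Big[\Big(\frac{f_1}{24}+\frac{U(1-U)}2f_2\Big)H_2\Big].\tag{B.1}$$

**Lemma B.2.** *The minimum in (3.3) is attained, and $V(\gamma)$ is the supremum of $\mathcal V_\gamma$ over admissible pairs. The supremum is unchanged if both gains are required to be regular and even in $x$.*

*Proof.* If $\mathbb E[g]=0$, then $\frac12\mathbb E|g|=\sup_{0\le f\le1}(-\mathbb E[fg])$. Taking $f=\mathbf 1_{[-1,1]}$ shows that $\mathrm d_1(g_1)\to\infty$ as $s\to\infty$, and $\mathrm d_2(g_2)\to\infty$ as $s\to-\infty$. Both are continuous in $s$, so the minimum is attained. Moreover,
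$$V(\gamma)=\inf_{s,\ \ell_1\in\mathcal C_1,\ \ell_2\in\mathcal C_2}\ \ \sup_{f_i\ge0,\ \|f_1\|_\infty+\|f_2\|_\infty\le1}-\mathbb E[f_1(g_1+\ell_1)+f_2(g_2+\ell_2)].$$
Both sets are convex, and the second is weak-\* compact. The expression is affine in each group of variables and weak-\* continuous in $(f_1,f_2)$. Under these conditions the minimax theorem (Fan, 1953) allows us to exchange the infimum and the supremum. The inner infimum is then $\mathcal V_\gamma$ for pairs that are admissible up to a null set, and $-\infty$ for the others.

It remains to regularize an admissible pair. Symmetrization in $x$ preserves admissibility and $\mathcal V_\gamma$. Convolution in $u$ with a Fejér kernel preserves admissibility and changes $\mathcal V_\gamma$ arbitrarily little.

Next, truncate each gain $f$ to $|x|\le n$, and convolve in $x$ with an even mollifier of width $1/n$. Call the result $\tilde f$. Then $\tilde F\le F(0,u)$ everywhere, and $\tilde F\to F$ in $C^2[-1,1]$ uniformly in $u$. By evenness,
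$$\tilde F(t,u)-\tilde F(0,u)\le o(1)\min(t^2,1)\qquad\text{as }n\to\infty.$$
Fix $f_*$ as in Appendix A, with $R=1$. It satisfies $F_*(0)-F_*(t)\ge c\min(t^2,1)$ for some $c>0$. So for fixed $\eta>0$ and large $n$,
$$\tilde f+\Big(\eta+\frac{F(0,u)-\tilde F(0,u)}{F_*(0)}\Big)f_*$$
is an even regular gain. Since $\mathbb E[f_*H_2]\ne0$, adding a further nonnegative $o(1)$ multiple of $f_*$ to one of the two gains restores $\mathbb E[(f_1-f_2)H_2]=0$. Divide the pair by a factor $1+O(\eta)$ to restore the norm condition. Finally let $n\to\infty$, and then $\eta\to0$. ∎

**Lemma B.3.** *The function $V$ is nondecreasing on $[0,\infty)$, and $V(0)>0.0304$. For $\gamma=1/216$ and $s=7/540$, we have $\max\{\mathrm d_1(g_1),\mathrm d_2(g_2)\}<1/32$.*

*Proof.* Let $\omega\in(0.9108,1)$ solve $2\omega^3+3\omega^2=4$, and put $s=(1-\omega^2)/8$. Then
$$s+\frac1{24}=\int_0^1\Big(\frac{u(1-u)}2-s\Big)_+du=\frac{\omega^3}{12}.$$
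We have $\frac12\mathbb E|H_2|=2\phi(1)$, and nonnegative multiples $a(u)H_2$ may be added to $g_2$. Hence $V(0)\le\phi(1)\omega^3/6$.

Now let $f_1=\omega(1+\omega)^{-1}\mathbf 1_{[-1,1]}$. Let $(1+\omega)f_2(x,u)$ equal $\mathbf 1_{[-1,1]}(x)$ if $|2u-1|\le\omega$, and $\Pr(|Z|\le1)$ otherwise. The difference $f_1-\bar f_2$ is constant. So the pair is admissible, and $\mathcal V_\gamma=\phi(1)\omega^3/6$ for every $\gamma$. The convex function $V$ is therefore minimal at $0$, with $V(0)=\phi(1)\omega^3/6>0.0304$. This proves the first sentence.

For the second, put $J(b)=\frac12\mathbb E|H_4+bH_2|$. The real zeros of $H_4+bH_2$ satisfy $2x^2=6-b\pm\sqrt{(b-4)^2+8}$, and
$$\int_x^\infty(H_4+bH_2)\phi=x(x^2+b-3)\phi(x).$$
Direct evaluation gives
$$J(-11.8)<6.72,\qquad J(3)<0.93,\qquad J(24.2)<10.77.$$
For $s=7/540$ we have $216s=2.8$, so $216\,\mathrm d_1(g_1)\le J(-11.8)<6.75$. With $v=|2u-1|$, we have $216\,g_2=H_4+(24.2-27v^2)H_2$. Raise the coefficient of $H_2$ to $3$ wherever it is smaller. The convexity of $J$ then gives
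$$216\,\mathrm d_2(g_2)\le\int_0^1J\big(\max\{24.2-27v^2,3\}\big)\,dv\le J(3)+\frac23\sqrt{\frac{21.2}{27}}\,\{J(24.2)-J(3)\}<6.75.$$
Since $6.75/216=1/32$, the proof is complete. ∎
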